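\documentclass[a4paper,11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{claim}[theorem]{Claim}
\newtheorem{fact}{Fact}

\newcommand{\x}{\mathbf{x}}
\newcommand{\y}{\mathbf{y}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\IP}{\mathrm{IP}}
\newcommand{\cor}{\mathrm{cor}}
\newcommand{\sign}{\mathrm{sign}}
\newcommand{\eps}{\varepsilon}

\title{Exponential Correlation Bounds for Threshold Circuits\\
of Unbounded Depth and Small Energy}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The energy of a threshold circuit is the largest number of gates that fire on
one input, and it models the sparse activity of a neural network. In this
paper, we prove that circuits of small energy cannot even approximate the
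Inner-Product function, however deep they are.

Our main result states that for every $\eps>0$ there is $\delta>0$ such that
any threshold circuit of size $2^{n^\delta}$ and energy $n^\delta$ has
correlation at most $2^{-n^\delta}$ with $\IP_n(\x,\y)$, provided that the
weights of the variables in $\x$ are integers of absolute value at most
$n^{1/2-\eps}$. The depth and all the other weights are unrestricted. This
implies a polynomial lower bound on the average energy. It also implies an
exponential lower bound for $\mathrm{MAJ}\circ\mathrm{AND}\circ\mathrm{MAJ}$
circuits whose bottom gates satisfy the same condition on weights. The main
tool is a new anti-concentration inequality: the probability that a random
point lies in a polytope and is close to many robustly independent facets is
exponentially small in the number of these facets.

The same bounds hold for ReLU circuits, and for all activation functions whose
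zero set is an interval. The outputs of the gates need not be discretized.
\end{abstract}

\section{Introduction}

\noindent{\bf Background}.
A neuron spends much more energy when it fires than when it is silent, and
only a small fraction of the neurons in the cortex can be active at a
time~\cite{Lennie}. A network in the brain therefore has to solve its tasks
with sparse internal representations. On the other hand, it may err on some
stimuli, it may be highly active on rare ones, and its computation may pass
through many stages. Which tasks remain out of reach for a sparse network that
has all these freedoms?

Uchizawa, Douglas and Maass~\cite{UDM} formalized sparse activity by counting
the gates of a threshold circuit that output one. The maximum of this number
over the inputs is the \emph{energy} of the circuit, and its expectation is the
\emph{average energy}. They showed that sparse circuits are powerful. For
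example, a linear decision tree with $l$ leaves has an equivalent circuit of
size $O(l)$ and energy $O(\log l)$. The circuits obtained in this way can be
very deep.

Most of the subsequent lower bounds need the depth to be small. Consider the
Inner-Product function
\[
  \IP_n(\x,\y)=x_1y_1\oplus x_2y_2\oplus\dots\oplus x_ny_n .
\]
Uchizawa and Takimoto~\cite{UT} proved that a circuit of depth $d$ and energy
$e$ for $\IP_n$ has size $s=2^{\Omega(n/e^d)}$. Uchizawa and Abe~\cite{UA}
proved $n\le ed(\log s+\log w+\log n)$ for every function whose communication
matrix has full rank, where $w$ bounds the weights. Both bounds are trivial once
$d$ reaches $n$. For unbounded depth there is the argument of Tur\'an and
Vatan~\cite{TV} (see also~\cite{CMMS}), which gives exponential lower bounds
for linear decision lists and linear decision trees of small rank, and hence
for circuits of small energy. That argument finds an error inside one tiny
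rectangle. It says nothing about a circuit that may err, or may be highly
active, on one percent of the inputs.

The difficulty is already present at energy two. If the depth is unbounded,
every intersection of halfspaces, that is, every polytope, is computable with
energy two (see Section~\ref{sec:circuits}). For polytopes with many facets,
Kane's bound on the average sensitivity~\cite{Kane14} and the pseudorandom
generators in~\cite{HKM,ST,OST} give only polynomially small correlation. This
is so even for the halfspaces of small integer weights studied by Servedio and
Tan~\cite{ST}. Such a bound is too weak to be summed over the internal
representations of a circuit. Kabanets \emph{et al.}~\cite{KKLMO} obtained
exponentially small correlation, but only for fewer than $n^2$ facets.

\smallskip
\noindent{\bf Our Results for Threshold Circuits}.
We prove an exponentially small correlation bound for circuits of exponential
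size and arbitrary depth. We say that a circuit has \emph{$\x$-weight} at most
$w$ if, at every gate, the weights of $x_1,\dots,x_n$ are integers of absolute
value at most $w$. The weights of $y_1,\dots,y_n$, the weights between gates
and the thresholds may be any real numbers. For uniformly random $\x$ and $\y$,
let
\[
  \cor(C,\IP_n)=\bigl|\Pr[C(\x,\y)=\IP_n(\x,\y)]
                     -\Pr[C(\x,\y)\ne\IP_n(\x,\y)]\bigr| .
\]

\begin{theorem}\label{thm:main}
For every $\eps\in(0,1/2)$ there is $\delta>0$ such that the following holds
for all sufficiently large $n$. If a threshold circuit $C$ of any depth has
size $s\le 2^{n^\delta}$, energy $e\le n^\delta$ and $\x$-weight
$w\le n^{1/2-\eps}$, then
\[
  \cor(C,\IP_n)\le 2^{-n^\delta}.
\]
Without the assumption on the energy, it holds that
$\cor(C,\IP_n)\le \bar e/n^\delta+2^{-n^\delta}$, where $\bar e$ is the average
energy of $C$.
\end{theorem}

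For example, if such a circuit is correct on $51$ percent of the inputs, then
$\Omega(n^\delta)$ of its gates fire on average. The theorem extends by
averaging to circuits with random noise in their thresholds. The choice of the
hard function matters. The disjointness function has full rank, but it is a
polytope with $n$ facets, and so no bound of this kind can follow from the rank.

Since the correlation is exponentially small, a majority vote of exponentially
many sparse circuits also fails to compute $\IP_n$. This has a consequence for
depth-three circuits with no restriction on the energy.

\begin{theorem}\label{thm:depth3}
Let $\eps$, $\delta$ and $n$ be as in Theorem~\ref{thm:main}. Suppose that a
depth-three circuit has a majority gate at the top, AND and OR gates in the
middle, and threshold gates of $\x$-weight at most $n^{1/2-\eps}$ at the bottom.
If it computes $\IP_n$, then it has at least $2^{n^\delta}/4$ wires.
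\end{theorem}

In particular, the bottom gates can be majorities of arbitrary sets of
literals. If the two lower layers are exchanged, then $O(n)$ gates suffice for
$\IP_n$~\cite{HMPST}. The classical lower bounds for depth-three threshold
circuits require small bottom fan-in~\cite{HG} or AND gates at the
bottom~\cite{RW}. Strong average-case lower bounds for the larger class
$\mathrm{ACC}^0\circ\mathrm{THR}$ are known for a language in nondeterministic
quasi-polynomial time~\cite{CR}. To our knowledge, Theorem~\ref{thm:depth3} is
the first exponential lower bound for its class for a function in NP.
Tomar~\cite{Tomar} recently obtained lower bounds for exact computation by
depth-two circuits with a modular top gate. We borrow from that work the idea
of restricting the weights of $\x$ only.

Our results have two limitations. The exponent
$\delta=\Omega(\eps/\log(1/\eps))$ is small, and we have not tried to optimize
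it. Also, we could not remove the condition on the $\x$-weight. The bound
in~\cite{UA} allows sub-exponential weights, so Theorem~\ref{thm:main} does not
subsume it.

\smallskip
\noindent{\bf Our Result for Polytopes}.
Both theorems follow from a statement on Fourier coefficients. For an
$s\times n$ matrix $A$ and $b\in\R^s$, let
$P_b=\{\x\in\{0,1\}^n\mid A\x\le b\}$, and let
\[
  \widehat{P_b}(\y)=2^{-n}\sum_{\x\in P_b}(-1)^{\IP_n(\x,\y)} .
\]

\begin{theorem}\label{thm:polytope}
For every $\eps\in(0,1/2)$ there is $\eta>0$ such that the following holds for
all sufficiently large $n$. If $A$ has at most $2^{n^\eta}$ rows and its entries
are integers of absolute value at most $n^{1/2-\eps}$, then
\[
  \E_{\y}\Bigl[\max_{b}\bigl|\widehat{P_b}(\y)\bigr|\Bigr]\le 2^{-n^\eta}.
\]
\end{theorem}

Nazarov's inequality~\cite{Nazarov} and its Boolean
counterparts~\cite{Kane14,OST} bound the probability that a random point is
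close to \emph{some} facet of a polytope. This probability can be inverse
polynomial, and it appears in the error of the arguments based on them. We
instead bound the probability that the point is close to \emph{many robustly
independent} facets, and we show that it is exponentially small
(Theorem~\ref{thm:anti}). Hence the facets near a typical point are almost
spanned by a few of them. We fix the values of these few linear forms on each
block of variables, which reduces the variance of all the nearby facets, and we
repeat. After a constant number of rounds, each nearby facet varies on only a
small fraction of the blocks. The polytope then behaves locally like a CNF
formula, and the switching lemma applies.

\smallskip
\noindent{\bf Our Result for Other Activation Functions}.
Uchizawa and Abe~\cite{UA} extended their bound to discretized ReLU and sigmoid
circuits, where the energy counts the gates with non-zero output. Following
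them, we say that an activation function has a \emph{silent range} if its zero
set is an interval. Our bound extends to these functions with no loss, and the
outputs of the gates need not be discretized.

\begin{theorem}\label{thm:relu}
Theorem~\ref{thm:main} also holds for circuits whose gates have arbitrary
real-valued activation functions with silent ranges.
\end{theorem}

\smallskip
\noindent{\bf Organization}.
Section~\ref{sec:prelim} contains definitions and known facts.
Section~\ref{sec:circuits} derives Theorems~\ref{thm:main} and~\ref{thm:depth3}
from Theorem~\ref{thm:polytope}. Section~\ref{sec:anti} proves the
anti-concentration inequality, and Section~\ref{sec:polytope} uses it to prove
Theorem~\ref{thm:polytope}. Section~\ref{sec:relu} treats other activation
functions, and Section~\ref{sec:concl} states open problems. Three technical
proofs are placed in the Appendix.

\section{Preliminaries}\label{sec:prelim}

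We write $[n]=\{1,\dots,n\}$. For a vector $v$, we denote by $|v|$ its Euclidean
norm and by $\|v\|_\infty$ its maximum norm. Inequalities between vectors hold
coordinatewise. For a symmetric matrix $\Sigma$, we denote by $\Sigma_J$ the
principal submatrix on an index set $J$. Random Boolean vectors are uniformly
distributed unless stated otherwise.

\subsection{Circuit Model}

A circuit $C$ is a directed acyclic graph of gates over the Boolean variables
$\x=(x_1,\dots,x_n)$ and $\y=(y_1,\dots,y_n)$. A gate $g$ has an activation
function $\varphi_g:\R\to\R$, and outputs
\[
  g(\x,\y)=\varphi_g\Bigl(p^x_g(\x)+p^y_g(\y)
           +\sum_h w_{h,g}\,h(\x,\y)-t_g\Bigr).
\]
Here $p^x_g$ and $p^y_g$ are linear forms, $t_g$ is the threshold, and
$w_{h,g}=0$ unless there is a wire from the gate $h$ to $g$. We call $g$ a
\emph{threshold gate} if $\varphi_g=\sign$, where $\sign(z)=1$ for $z\ge0$ and
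$\sign(z)=0$ otherwise. The output gate is always a threshold gate, and $C$ is a
\emph{threshold circuit} if all its gates are. A \emph{majority gate} is a
threshold gate whose wires have weights $\pm1$. Parallel wires are allowed, and
their weights add up.

The \emph{size} of $C$ is its number of gates. The circuit has
\emph{$\x$-weight} at most $w$ if all the coefficients of all the forms $p^x_g$
are integers in $[-w,w]$. Let $e_C(\x,\y)$ be the number of gates with non-zero
output on $(\x,\y)$. The \emph{energy} of $C$ is $\max e_C(\x,\y)$, and its
\emph{average energy} is $\E[e_C(\x,\y)]$.

\subsection{Known Facts}

Besides the inequalities of Chernoff, Hoeffding and Bernstein, we use two
facts. The first is~\cite[Theorem II.13]{DS}.

\begin{fact}\label{fact:gauss}
Let $M$ be a $D\times r$ matrix of independent standard Gaussians, where
$D\ge r$, and let $u>0$. With probability at least $1-\exp(-u^2/2)$, the
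smallest singular value of $M$ is at least $\sqrt D-\sqrt r-u$. With
probability at least $1-\exp(-u^2/2)$, the largest one is at most
$\sqrt D+\sqrt r+u$.
\end{fact}

\begin{fact}\label{fact:cnf}
Let $F(\mathbf z)\in\{0,1\}$ be a CNF formula whose clauses have at most $h$
literals. For every set $S$ of indices,
\[
  \bigl|\E[F(\mathbf z)(-1)^{\sum_{j\in S}z_j}]\bigr|\le 2\exp(-|S|/(80h)).
\]
\end{fact}

Fact~\ref{fact:cnf} follows from H{\aa}stad's switching lemma~\cite{Hastad}
(see~\cite[Section 4.4]{OD}). The lemma says that if each variable is left free
with probability $p$ and is otherwise fixed at random, then the restriction of
$F$ has decision tree depth at least $d$ with probability at most $(5ph)^d$.
Fix the variables outside $S$, and take $p=1/(10h)$ and $d=p|S|/2$. Except with
probability $2^{-d}+\exp(-p|S|/8)$, the depth is less than $d$ and more than $d$
variables are free. In that case the correlation with parity is zero.

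\section{Correlation Bound for Threshold Circuits}\label{sec:circuits}

In this section, we derive our bounds for circuits from
Theorem~\ref{thm:polytope}. We set $\delta=\eta/3$. Both parts of
Theorem~\ref{thm:main} follow from the next statement, the second one by
Markov's inequality.

\begin{theorem}[Theorem~\ref{thm:main} restated]\label{thm:main2}
Let $n$ be sufficiently large. If a threshold circuit $C$ has size
$s\le2^{n^\delta}$ and $\x$-weight at most $n^{1/2-\eps}$, then
\[
  \cor(C,\IP_n)\le\Pr[e_C(\x,\y)>n^\delta]+2^{-n^\delta}.
\]
\end{theorem}

As in~\cite{UA}, we split the inputs according to their internal
representations. We then regard each part as a polytope.

\begin{proof}
Let $A$ be the matrix whose $2s$ rows are the forms $p^x_g$ and $-p^x_g$. Fix
$\y$ and a set $T$ of gates. Let $X_{T,\y}$ be the set of $\x$ for which exactly
the gates in $T$ output one. By induction along a topological order,
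$\x\in X_{T,\y}$ if and only if
\[
  p^x_g(\x)+p^y_g(\y)+\sum_{h\in T}w_{h,g}-t_g
\]
is non-negative for every $g\in T$ and negative for every $g\notin T$. Since
$p^x_g(\x)$ is an integer, a strict inequality can be replaced by a non-strict
one. Thus $X_{T,\y}=P_b$ for some $b$, where the unused rows of $A$ receive large
bounds.

The output of $C$ is constant on $X_{T,\y}$. The number of sets $T$ with
$|T|\le n^\delta$ is at most $(s+1)^{n^\delta}\le2^{2n^{2\delta}}$. Therefore
\begin{equation}\label{eq:sum}
  \cor(C,\IP_n)\le\Pr[e_C(\x,\y)>n^\delta]
   +2^{2n^{2\delta}}\,\E_{\y}\Bigl[\max_b\bigl|\widehat{P_b}(\y)\bigr|\Bigr].
\end{equation}
By Theorem~\ref{thm:polytope}, the last term is at most
$2^{2n^{2\delta}-n^{3\delta}}\le2^{-n^\delta}$.
\end{proof}

The discriminator argument of Hajnal \emph{et al.}~\cite{HMPST} now gives a
bound for weighted votes.

\begin{corollary}\label{cor:vote}
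Let $n$ be sufficiently large, and let $C_1,C_2,\dots$ be threshold circuits of
size at most $2^{n^\delta}$, energy at most $n^\delta$ and $\x$-weight at most
$n^{1/2-\eps}$. If $\IP_n=\sign(\sum_i\alpha_iC_i-\beta)$ with integers
$\alpha_i$, then $\sum_i|\alpha_i|\ge2^{n^\delta}/4$.
\end{corollary}

\begin{proof}
Let $\alpha=\sum_i|\alpha_i|$ and $\chi=(-1)^{\IP_n}$. We may assume that $\beta$
is an integer. Since $\IP_n$ is not constant, $|\beta-1/2|\le\alpha$. On every
input we have
\[
  \chi\cdot\Bigl(\beta-\tfrac12-\sum_i\alpha_iC_i\Bigr)\ge\tfrac12 .
\]
Moreover $\E[\chi]=2^{-n}$, and
$|\E[\chi C_i]|\le(\cor(C_i,\IP_n)+2^{-n})/2\le2^{-n^\delta}$. Taking
expectations gives $1/2\le2\alpha\cdot2^{-n^\delta}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:depth3}]
Consider an OR of threshold gates $g_1,\dots,g_m$, where a literal also counts
as a threshold gate. Connect each $g_i$ to all the later ones with a large
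negative weight. Then only the first gate whose condition holds outputs one, and
the OR is unchanged. This is a threshold circuit of size $m+1$ and energy at most
two, with the same $\x$-weight. An AND is treated in the same way after negating
the gates $g_i$ and the output. Hence, if the depth-three circuit had fewer than
$2^{n^\delta}/4$ wires, it would contradict Corollary~\ref{cor:vote}.
\end{proof}

\section{Anti-Concentration near Many Facets}\label{sec:anti}

In this section, we show that a random point of a polytope is rarely close to
many independent facets. No integrality is needed here.

\subsection{Definitions and Statement}

Let $Z$ be a random vector in $\R^s$ with mean zero and covariance matrix
$\Sigma$, where $\Sigma_{ii}\le\sigma^2$ for every $i$. We think of $Z_i$ as the
value of the $i$th linear form of a polytope. Fix $b\in\R^s$, a number $\tau>0$,
and an integer $r\ge2$ with $s<2^r$. Put $D=9r$. Let $\mathcal J$ be the family
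of the sets $J\subseteq[s]$ of size $D$ such that every eigenvalue of $\Sigma_J$
is at least $\tau^2$. For $\theta>0$, we define
\[
  E(\theta)=\{z\in\R^s\mid \forall i\in[s],\ z_i\le b_i+\theta,
  \ \mbox{ and }\ \exists J\in\mathcal J\ \forall i\in J,\ z_i\ge b_i-\theta\}.
\]
We call such a set $J$ a \emph{witness} for $z$. The set $E(\theta)$ grows with
$\theta$. It is empty if $\mathcal J$ is empty, so in the proofs we assume
$\mathcal J\ne\emptyset$. In particular, $\tau\le\sigma$.

We say that $Z$ is a \emph{$B$-bounded sum} if $Z=Z^1+\dots+Z^k$ for independent
random vectors $Z^j$ of mean zero with $\|Z^j\|_\infty\le B$.

\begin{theorem}\label{thm:anti}
There is an absolute constant $c_0$ with the following property. Let $Z$ be a
$B$-bounded sum, where $0<B\le\sigma$. If $\theta\le(B\sigma^2)^{1/3}$ and
$\tau\ge c_0r^3(B\sigma^8)^{1/9}$, then
\[
  \Pr[Z\in E(\theta)]\le2^{5-r}.
\]
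\end{theorem}

\subsection{Gaussian Vectors}

Let $W$ be the Gaussian vector with mean zero and covariance matrix $\Sigma$.

\begin{lemma}\label{lem:gauss}
If $\tau^3\ge10^8r^3\theta\sigma^2$, then $\Pr[W\in E(\theta)]\le4\cdot2^{-r}$.
\end{lemma}

We restrict the polytope to a random sphere of dimension $r$, much as
Kane~\cite{Kane11} restricts a polynomial to a random circle. A point that is
close to many independent facets has a large set of approximate outer normals.
Distant points have essentially different sets of normals, and in low dimension
there is room for only a few such sets. This avoids a union bound over the
witnesses.

\begin{proof}
Let $G$ be an $s\times(r+1)$ matrix whose columns are independent copies of $W$,
and let $g_1,\dots,g_s\in\R^{r+1}$ be its rows. We call a unit vector
$u\in\R^{r+1}$ \emph{sharp} if $Gu\in E(\theta)$ and some witness $J$ for $Gu$
satisfies
\begin{equation}\label{eq:sharp}
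  \Bigl(\sum_{i\in J}(g_i\cdot v)^2\Bigr)^{1/2}\ge\tau\sqrt r\,|v|
  \qquad\mbox{for every } v\perp u .
\end{equation}
Fix $u$, and let the columns of $V$ form an orthonormal basis of $u^\perp$. Then
$Gu$ and the $r$ columns of $GV$ are independent copies of $W$. Condition on a
value of $Gu$ in $E(\theta)$, and choose a witness $J$ for it. The rows of $GV$
indexed by $J$ are distributed as $\Sigma_J^{1/2}M$, where $M$ is a $9r\times r$
standard Gaussian matrix. By Fact~\ref{fact:gauss}, Eq.~\eqref{eq:sharp} holds
with probability at least $1-\exp(-r/2)\ge1/2$. Thus
\begin{equation}\label{eq:sharpprob}
  \Pr[u\mbox{ is sharp}]\ge\tfrac12\Pr[W\in E(\theta)].
\end{equation}

Put
\[
  \Lambda=4\sigma\sqrt r,\qquad \kappa=\frac{\tau}{26\sqrt r},\qquad
  \gamma=\frac{4\theta}{\kappa}.
\]
We apply Fact~\ref{fact:gauss} to each row, using $\sqrt{r+1}+1\le2\sqrt r$. It
shows that $|g_i|\le\Lambda$ for all $i$, except with probability
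$s\exp(-2r)\le2^{-r}$. We fix a matrix $G$ with this property and count its sharp
vectors.

For a sharp $u$ with $J$ as in Eq.~\eqref{eq:sharp}, we define the convex set
\[
  K(u)=\Bigl\{\sum_{i\in J}\lambda_ig_i+\mu u\Bigm|
       0\le\lambda_i\le1/D,\ 0\le\mu\le\Lambda\Bigr\}.
\]
Its center $c(u)=\frac1{2D}\sum_{i\in J}g_i+\frac\Lambda2u$ has norm at most
$\Lambda$. We show that $K(u)$ contains the ball of radius $\kappa$ around
$c(u)$. Consider a unit vector $v=\alpha u+v'$ with $v'\perp u$. The support
function of $K(u)-c(u)$ at $v$ equals
\[
  \frac1{2D}\sum_{i\in J}|g_i\cdot v|+\frac\Lambda2|\alpha| .
\]
Since $|g_i\cdot v'|\le|g_i\cdot v|+\Lambda|\alpha|$, this value is at least
$\frac1{2D}\sum_{i\in J}|g_i\cdot v'|$, which is at least $\tau|v'|/(18\sqrt r)$
by Eq.~\eqref{eq:sharp}. The value is also at least
$\Lambda|\alpha|/2\ge\tau|\alpha|/(18\sqrt r)$. One of $|v'|$ and $|\alpha|$ is
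at least $1/\sqrt2$. Hence the support function is at least $\kappa$, as
required.

Let $u'$ be another sharp vector. For every $i\in J$ we have
$g_i\cdot u\ge b_i-\theta$ and $g_i\cdot u'\le b_i+\theta$. We also have
$u\cdot(u-u')\ge0$. Hence $p\cdot(u-u')\ge-2\theta$ for every $p\in K(u)$.
Taking $p=c(u)-\kappa(u-u')/|u-u'|$, we obtain
\[
  c(u)\cdot(u-u')\ge\kappa|u-u'|-2\theta .
\]
Adding the same inequality with $u$ and $u'$ exchanged gives
\[
  (c(u)-c(u'))\cdot(u-u')\ge2\kappa|u-u'|-4\theta .
\]
Therefore $|u-u'|\ge\gamma$ implies $|c(u)-c(u')|\ge\kappa$. By comparing
volumes, a ball of radius $\Lambda$ in $\R^{r+1}$ contains at most
$(3\Lambda/\kappa)^{r+1}\le(3\Lambda/\kappa)^{2r}$ points with pairwise distances
at least $\kappa$. So this number bounds the size of any set of sharp vectors
with pairwise distances at least $\gamma$.

Finally, let $U$ be a set of at least $\gamma^{-r}$ unit vectors with pairwise
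distances at least $\gamma$, chosen independently of $G$. Such a set is obtained
by lifting a maximal $\gamma$-separated subset of the unit ball of $\R^r$ to the
upper hemisphere. Averaging Eq.~\eqref{eq:sharpprob} over $u\in U$, we have
\[
  \tfrac12\Pr[W\in E(\theta)]\le2^{-r}+\bigl(9\gamma\Lambda^2/\kappa^2\bigr)^r .
\]
The lemma follows, since
$9\gamma\Lambda^2/\kappa^2=576\cdot26^3\,r^{5/2}\theta\sigma^2/\tau^3\le1/2$.
\end{proof}

\subsection{Bounded Sums}

The usual invariance principles have an additive error that is only polynomially
small. We need a comparison up to a constant factor instead.

\begin{lemma}\label{lem:compare}
There is an absolute constant $c\ge90$ with the following property. Let $Z$ be a
$B$-bounded sum, where $0<B\le\sigma$. If $\theta\ge cr^2(B\sigma^2)^{1/3}$, then
\[
  \Pr[Z\in E(\theta)]\le6\bigl(\Pr[W\in E(63r^2\theta)]+2^{-r}\bigr).
\]
\end{lemma}

The proof is in the Appendix. It uses Lindeberg's method with a smooth maximum,
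as in~\cite{Chatterjee,CCK}, and replaces the summands in a random order, as
in~\cite{DZ}. Our test function has derivatives bounded in terms of its own
value, and this makes the error multiplicative.

\begin{proof}[Proof of Theorem~\ref{thm:anti}]
Let $\theta'=cr^2(B\sigma^2)^{1/3}\ge\theta$. If $c_0^3\ge63\cdot10^8c$, then
\[
  \tau^3\ge c_0^3r^9(B\sigma^8)^{1/3}\ge10^8r^3\cdot63r^2\theta'\cdot\sigma^2 .
\]
Thus Lemma~\ref{lem:gauss} applies to $E(63r^2\theta')$. By
Lemma~\ref{lem:compare},
$\Pr[Z\in E(\theta)]\le\Pr[Z\in E(\theta')]\le30\cdot2^{-r}$.
\end{proof}

\section{Correlation Bound for Polytopes}\label{sec:polytope}

In this section, we prove Theorem~\ref{thm:polytope}.

\subsection{Definitions}

Let $H$ be the least integer with $(8/9)^H\le\eps$, and put
\[
  \eta=\frac{\eps}{600H},\qquad t=\lfloor n^{2\eta}\rfloor,\qquad
  q=t^{3H},\qquad w=\lfloor n^{1/2-\eps}\rfloor,\qquad B=2q^2w .
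\]
Let $A$ have rows $a_1,\dots,a_s$ with integer entries in $[-w,w]$, where
$s\le2^{n^\eta}$. Throughout the section, $n$ is sufficiently large in terms of
$\eps$. Thus $t$ is large, and
\[
  s<2^t,\qquad B+1\le n\le2^t,\qquad t^3\le q\le n^{\eps/100}.
\]
For every integer $m\ge1$, the set $[s]$ has at most $(s+1)^m\le2^{tm}$ subsets
of size at most $m$.

We divide $[n]$ into $k=\lfloor n/q^2\rfloor$ \emph{blocks}, each of size between
$q^2$ and $2q^2$. Let $\x^j$ be the part of $\x$ in the $j$th block, and let
$a_i^j(\x^j)$ be its contribution to $a_i\cdot\x$. The function $a_i^j$ takes
integer values in an interval of length at most $B$.

Let $I\subseteq[s]$. Two assignments to the $j$th block are
\emph{$I$-equivalent} if $a_i^j$ has the same value on both for every $i\in I$.
An \emph{$I$-box} is a product of $I$-equivalence classes, one for each block.
The $I$-boxes partition $\{0,1\}^n$, and the blocks of $\x$ remain independent
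when we condition on an $I$-box. Let $\Sigma^I(\x)$ be the covariance matrix of
$A\x'$, where $\x'$ is uniform in the $I$-box containing $\x$. We define
\[
  \Sigma^I=\E_{\x}[\Sigma^I(\x)]\qquad\mbox{and}\qquad v_I(i)=\Sigma^I_{ii}.
\]
Thus $v_I(i)$ is the expected variance of $a_i\cdot\x$ within an $I$-box.

Given $b$ and $\x\in P_b$, we define the set of the facets \emph{near} $\x$ as
\[
  N(\x)=\{i\in[s]\mid a_i\cdot\x\ge b_i-q^3B\}.
\]

\subsection{Reducing the Variance}

The next lemma describes one round of the reduction. Let $c_1=3(c_0+10)$.

\begin{lemma}\label{lem:round}
Let $r\ge t$ be an integer, $\sigma\ge q^5B$, and
$\sigma'=c_1r^5(B\sigma^8)^{1/9}$. For all $b$ and $I$, there is a set
$X_I\subseteq\{0,1\}^n$ of probability at most $2^{6-r}$ with the following
property. If $\x\in P_b\setminus X_I$ and $v_I(i)\le\sigma^2$ for every
$i\in N(\x)$, then there is a set $J$ with $|J|<9r$ such that
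$v_{I\cup J}(i)\le\sigma'^2$ for every $i\in N(\x)$.
\end{lemma}

\begin{proof}
Let $S=\{i\mid v_I(i)\le\sigma^2\}$, which we may assume to be non-empty, and
let $\Delta=10rB\sigma$. We call an $I$-box \emph{typical} if its covariance
matrix differs from $\Sigma^I$ by at most $\Delta$ in every entry
$(i,i')\in S\times S$.

For $i,i'\in S$, the entry $\Sigma^I(\x)_{ii'}$ is a sum of $k$ independent
terms. The $j$th term is the covariance of $a_i^j$ and $a_{i'}^j$ on the class of
$\x^j$. Its absolute value is at most $B^2$, and its square is at most $B^2$
times the variance of $a_i^j$ on this class. So the variances of the terms sum to
at most $B^2\sigma^2$. By Bernstein's inequality and $B\le\sigma$, the $I$-box of
$\x$ fails to be typical with probability at most
\[
  2s^2\exp\Bigl(-\frac{\Delta^2}{2B^2\sigma^2+4B^2\Delta/3}\Bigr)
  \le2s^2\exp(-6r)\le2^{-r}.
\]

Condition on a typical box. Let $Z$ be the vector $(a_i\cdot\x)_{i\in S}$ minus
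its conditional mean, and shift $(b_i)_{i\in S}$ by the same vector. Then $Z$ is
a $B$-bounded sum whose variances are at most $\sigma^2+\Delta\le(r\sigma)^2$.
We apply Theorem~\ref{thm:anti} with $r\sigma$ in place of $\sigma$, and with
\[
  \theta=q^3B\le(B\sigma^2)^{1/3}\qquad\mbox{and}\qquad
  \tau=c_0r^4(B\sigma^8)^{1/9}.
\]
It shows that $Z\in E(\theta)$ has conditional probability at most $2^{5-r}$.
Let $X_I$ consist of the boxes that are not typical, together with the points of
the typical boxes at which $Z\in E(\theta)$. Its probability is at most
$2^{6-r}$.

Now let $\x\in P_b\setminus X_I$ satisfy $N(\x)\subseteq S$. Write $\Sigma^I$ as
the Gram matrix of vectors $\alpha_1,\dots,\alpha_s$. Among the sets
$J\subseteq N(\x)$ with $|J|\le9r$, choose one that maximizes
\[
  \det(\Sigma^I_J)/\sigma'^{\,2|J|},
\]
where the empty set has value one. Adding an index $i$ to a set multiplies the
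determinant by the squared distance from $\alpha_i$ to the span of the vectors of
that set.

Suppose $|J|=9r$. By maximality, each $\alpha_i$ with $i\in J$ has distance at
least $\sigma'$ from the span of the others. Hence, for every
$\lambda\in\R^J$,
\[
  \Bigl|\sum_{i\in J}\lambda_i\alpha_i\Bigr|^2
  \ge\sigma'^2\|\lambda\|_\infty^2\ge\frac{\sigma'^2}{9r}|\lambda|^2 .
\]
The box of $\x$ is typical, so every eigenvalue of $\Sigma^I(\x)_J$ is at least
\[
  \frac{\sigma'^2}{9r}-9r\Delta
  =(c_0+10)^2r^9(B\sigma^8)^{2/9}-90r^2B\sigma\ge\tau^2,
\]
where we used $B\sigma\le(B\sigma^8)^{2/9}$. Since $\x\in P_b$ and
$J\subseteq N(\x)$, we have $Z\in E(\theta)$ with witness $J$. This contradicts
$\x\notin X_I$.

Thus $|J|<9r$. By maximality, for every $i\in N(\x)$ there is $\lambda\in\R^J$
with $|\alpha_i-\sum_{l\in J}\lambda_l\alpha_l|\le\sigma'$. In other words, the
form $(a_i-\sum_{l\in J}\lambda_la_l)\cdot\x$ has expected variance at most
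$\sigma'^2$ within an $I$-box. The $(I\cup J)$-boxes refine the $I$-boxes, and
refinement does not increase the expected variance. On each $(I\cup J)$-box, this
form differs from $a_i\cdot\x$ by a constant. Therefore
$v_{I\cup J}(i)\le\sigma'^2$.
\end{proof}

We call $\x\in P_b$ \emph{simple} if there is a set $I$ with $|I|\le q$ such that
every $i\in N(\x)$ satisfies
\begin{equation}\label{eq:small}
  2v_I(i)\le\lfloor k/q^3\rfloor .
\end{equation}

\begin{lemma}\label{lem:simple}
For every $b$, the probability that $\x$ belongs to $P_b$ and is not simple is at
most $H2^{-t}$.
\end{lemma}

\begin{proof}
For $0\le h\le H$, put
\[
  q_h=t^{3h}\qquad\mbox{and}\qquad
  \sigma_h=B\,(c_1q^5)^9\,n^{(8/9)^h/2}.
\]
We say that $\x\in P_b$ \emph{passes round $h$} if there is a set $I$ with
$|I|\le q_h$ such that $v_I(i)\le\sigma_h^2$ for every $i\in N(\x)$. Every point
of $P_b$ passes round $0$, because $v_\emptyset(i)\le w^2n$.

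For $h\ge1$, we apply Lemma~\ref{lem:round} with $r=t^{3h-1}$ and
$\sigma=\sigma_{h-1}$. Since $r\le q$, we have $\sigma'\le\sigma_h$. We also have
$q_{h-1}+9r\le q_h$. So a point that passes round $h-1$ but not round $h$ lies in
$X_I$ for some $I$ with $|I|\le q_{h-1}$. These sets have total probability at
most
\[
  2^{tq_{h-1}}\cdot2^{6-t^2q_{h-1}}\le2^{-t}.
\]
Hence the points of $P_b$ that do not pass round $H$ have probability at most
$H2^{-t}$.

It remains to check that the other points of $P_b$ are simple. We have $q_H=q$
and
\[
  \sigma_H^2\le4q^4w^2\cdot c_1^{18}q^{90}\cdot n^{\eps}=O(q^{94}n^{1-\eps}),
\]
while $\lfloor k/q^3\rfloor=\Omega(n/q^5)$. Since $q^{99}=o(n^\eps)$,
Eq.~\eqref{eq:small} follows.
\end{proof}

\subsection{Reduction to CNF Formulas}

For a set $I$ and a block $j$, an \emph{$I$-pair} $(\x^j_0,\x^j_1)$ is drawn by
choosing $\x^j_0$ uniformly, and then choosing $\x^j_1$ uniformly from the
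$I$-equivalence class of $\x^j_0$. Both members of the pair are uniformly
distributed. We define
\[
  \pi_{I,i,j}=\Pr[a_i^j(\x^j_0)\ne a_i^j(\x^j_1)].
\]
Two distinct integers differ by at least one, and hence
\begin{equation}\label{eq:integer}
  \sum_{j=1}^k\pi_{I,i,j}
  \le\sum_{j=1}^k\E\bigl[(a_i^j(\x^j_0)-a_i^j(\x^j_1))^2\bigr]=2v_I(i).
\end{equation}

We need two claims, which are proved in the Appendix. The first provides a set of
blocks on which every facet of small variance rarely changes. The second says
that the inner product changes often. Neither involves $b$.

\begin{claim}\label{clm:R}
There is a set $R$ of $q^3$ blocks such that
$\sum_{j\in R}\pi_{I,i,j}\le q^2$ for all $I$ and $i$ that satisfy $|I|\le q$ and
Eq.~\eqref{eq:small}.
\end{claim}

We call $\y$ \emph{generic} if, for every $I$ with $|I|\le q$ and every block
$j$, an $I$-pair satisfies
$\x_0^j\cdot\y^j\not\equiv\x_1^j\cdot\y^j\pmod 2$ with probability at least
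$1/4$.

\begin{claim}\label{clm:y}
A random $\y$ is generic with probability at least $1-2^{-t}$.
\end{claim}

\begin{theorem}[Theorem~\ref{thm:polytope} restated]
It holds that
$\E_{\y}\bigl[\max_b|\widehat{P_b}(\y)|\bigr]\le(H+4)2^{-t}\le2^{-n^\eta}$.
\end{theorem}

\begin{proof}
Fix a generic $\y$ and any $b$. By Claim~\ref{clm:y}, it suffices to show that
$|\widehat{P_b}(\y)|\le(H+3)2^{-t}$. Let $f$ be the indicator function of $P_b$,
and let $\chi(\x)=(-1)^{\IP_n(\x,\y)}$.

Let $\rho$ be an assignment to the blocks outside $R$. If no simple point extends
$\rho$, then all the points of $P_b$ that extend $\rho$ are counted in
Lemma~\ref{lem:simple}. So these assignments together contribute at most
$H2^{-t}$ to $|\widehat{P_b}(\y)|$. We show that every other $\rho$ satisfies
\begin{equation}\label{eq:rho}
  \bigl|\E[f(\x)\chi(\x)\mid\rho]\bigr|\le3\cdot2^{-t}.
\end{equation}

Fix a simple point $\x^*$ that extends $\rho$, and a set $I$ showing that it is
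simple. Changing the blocks in $R$ changes $a_i\cdot\x$ by at most $q^3B$.
Therefore every constraint $i\notin N(\x^*)$ holds for all extensions of $\rho$.

Draw independent $I$-pairs $(\x^j_0,\x^j_1)$ for $j\in R$. For
$\mathbf z\in\{0,1\}^R$, let $\x(\mathbf z)$ be the extension of $\rho$ whose
$j$th block is $\x^j_{z_j}$. For each fixed $\mathbf z$, this is a uniformly
random extension of $\rho$. Hence
\begin{equation}\label{eq:cube}
  \E[f(\x)\chi(\x)\mid\rho]
  =\E_{\mathrm{pairs}}\,\E_{\mathbf z}
    \bigl[f(\x(\mathbf z))\,\chi(\x(\mathbf z))\bigr].
\end{equation}

For $i\in N(\x^*)$, let $d_i$ be the number of blocks $j\in R$ with
$a_i^j(\x^j_0)\ne a_i^j(\x^j_1)$. By independence and Claim~\ref{clm:R},
\[
  \E[2^{d_i}]=\prod_{j\in R}(1+\pi_{I,i,j})\le\exp(q^2).
\]
So all the numbers $d_i$ are at most $2q^2$, except with probability
$s\exp(q^2)4^{-q^2}\le2^{-t}$. In that case each constraint depends on at most
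$2q^2$ of the variables $z_j$. Then $f(\x(\mathbf z))$ is a CNF formula in
$\mathbf z$ whose clauses have at most $2q^2$ literals.

Let $S$ be the set of the blocks $j\in R$ with
$\x_0^j\cdot\y^j\not\equiv\x_1^j\cdot\y^j\pmod2$. Then
$\chi(\x(\mathbf z))=\pm(-1)^{\sum_{j\in S}z_j}$, where the sign does not depend
on $\mathbf z$. Since $\y$ is generic, Hoeffding's inequality gives
$|S|\ge q^3/8$, except with probability $\exp(-q^3/32)\le2^{-t}$.

If both events occur, then Fact~\ref{fact:cnf} bounds the absolute value of the
inner expectation in Eq.~\eqref{eq:cube} by $2\exp(-q/1280)\le2^{-t}$. This
proves Eq.~\eqref{eq:rho}.
\end{proof}

\section{Other Activation Functions}\label{sec:relu}

In this section, we allow each gate $g$ to have any activation function
$\varphi_g$ whose zero set is an interval. This covers the ReLU function and the
discretized sigmoid function. The outputs of the active gates are now real
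numbers, but for fixed $\y$ they are determined by a few small integers.

\begin{theorem}[Theorem~\ref{thm:relu} restated]
Let $n$ be sufficiently large. If such a circuit $C$ has size $s\le2^{n^\delta}$
and $\x$-weight $w\le n^{1/2-\eps}$, then
\[
  \cor(C,\IP_n)\le\Pr[e_C(\x,\y)>n^\delta]+2^{-n^\delta}.
\]
\end{theorem}

\begin{proof}
Fix $\y$. The \emph{pattern} of $\x$ consists of the set $T$ of the gates with
non-zero output, together with the integers $p^x_g(\x)$ for $g\in T$. The number
of patterns with $|T|\le n^\delta$ is at most
$(1+s(2nw+1))^{n^\delta}\le2^{2n^{2\delta}}$.

Fix $\x^*$, let $T$ be the set in its pattern, and put
\[
  c_g=p^y_g(\y)+\sum_hw_{h,g}\,h(\x^*,\y)-t_g .
\]
Consider the following conditions on $\x$:
\begin{equation}\label{eq:pattern}
  p^x_g(\x)=p^x_g(\x^*)\ \mbox{ for } g\in T,\qquad
  \varphi_g(p^x_g(\x)+c_g)=0\ \mbox{ for } g\notin T .
\end{equation}
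Suppose that $\x$ has the same pattern as $\x^*$, or that $\x$ satisfies
Eq.~\eqref{eq:pattern}. In either case, induction along a topological order shows
that every gate has the same output on $\x$ as on $\x^*$. Hence the two
assumptions are equivalent, and the output of $C$ is determined by the pattern.

Each condition in Eq.~\eqref{eq:pattern} confines the integer $p^x_g(\x)$ to an
interval. So the inputs with a given pattern form a set $P_b$ for the matrix with
rows $\pm p^x_g$. Thus Eq.~\eqref{eq:sum} holds, and we conclude as in the proof
of Theorem~\ref{thm:main2}.
\end{proof}

\section{Conclusions}\label{sec:concl}

We proved that a network with sparse activity and small integer weights on half
of its inputs has exponentially small correlation with the Inner-Product
function. Exponential size, unbounded depth, real-valued activations and
majority votes do not change this. Depth can replace energy for the disjointness
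function~\cite{UA}, but for the Inner-Product function it cannot do so even
approximately.

The main open problem is to remove the condition on the $\x$-weight, or at least
to allow all polynomial weights. Lemma~\ref{lem:round} makes progress only while
the standard deviation $\sigma$ is much larger than the contribution $B$ of one
block. Equation~\eqref{eq:integer} is useful only when $\sigma^2$ is much smaller
than $n$. Together they account for the limit $n^{1/2}$. Going further seems to
require a version of Theorem~\ref{thm:anti} for facets whose weights are spread
over many scales, where the comparison with a Gaussian vector fails. A second
problem is to find the right exponent: does every polynomial-size circuit that
approximates $\IP_n$ have average energy $n^{1-o(1)}$?

\newpage
\section{Appendix}

\subsection{Proof of Lemma~\ref{lem:compare}}

All the constants in the $O$-notation below are absolute. We construct a test
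function, bound its derivatives, and then interpolate between $Z$ and $W$.

\smallskip
\noindent{\bf The test function}.
For $z\in\R^s$, let $\ell_i=(z_i-b_i)/\theta$. We define
\[
  \phi(z)=\ln\sum_{J\in\mathcal J}\exp\Bigl(\sum_{i\in J}\ell_i\Bigr)
          -2D\ln\Bigl(1+\sum_{i=1}^s\exp(\ell_i)\Bigr)
\]
and $\Phi(z)=\psi(\phi(z)+5Dr)$, where $\psi(u)=1/(1+\exp(-u))$. Thus
$0<\Phi<1$.

Suppose $z\in E(\theta)$. Since $\ln(s+1)\le r$, we have
$\phi(z)\ge-D-2D(r+1)\ge-5Dr$. Hence $\Phi(z)\ge1/2$.

Suppose $z\notin E(7Dr\theta)$, and let $M=\max(0,\ell_1,\dots,\ell_s)$. Since
$\ln|\mathcal J|\le Dr$,
\[
  \phi(z)\le Dr+\max_{J\in\mathcal J}\sum_{i\in J}\ell_i-2DM .
\]
Either $M>7Dr$, or every $J\in\mathcal J$ contains an index $i$ with
$\ell_i<-7Dr$. In both cases $\phi(z)\le-6Dr$, and so
$\Phi(z)\le\exp(-Dr)\le2^{-r}$. As $7Dr=63r^2$, we obtain
\[
  \Pr[Z\in E(\theta)]\le2\,\E[\Phi(Z)]\qquad\mbox{and}\qquad
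  \E[\Phi(W)]\le\Pr[W\in E(63r^2\theta)]+2^{-r}.
\]
It therefore suffices to prove $\E[\Phi(Z)]\le3\,\E[\Phi(W)]$.

\smallskip
\noindent{\bf Derivatives}.
Draw $J\in\mathcal J$ with probability proportional to
$\exp(\sum_{i\in J}\ell_i)$, and define
\[
  \mu_i(z)=\frac{\Pr[i\in J]}{D}+\frac{\exp(\ell_i)}{1+\sum_l\exp(\ell_l)} .
\]
Then $\sum_i\mu_i(z)\le2$. For a direction $v\in\R^s$, put
$Q=(D/\theta)^3\sum_i\mu_i(z)|v_i|^3$.

The $m$th derivative of the first logarithm in $\phi$ in the direction $v$ is the
$m$th cumulant of $Y=\sum_{i\in J}v_i/\theta$. By convexity, $\E|Y|^3\le Q$. For
the second logarithm, it is the $m$th cumulant of a variable $Y'$ that takes the
value $v_i/\theta$ with probability $\exp(\ell_i)/(1+\sum_l\exp(\ell_l))$ and the
value zero with the remaining probability. Here $\E|Y'|^3\le Q/D^3$. For
$m\le3$, the $m$th cumulant of any variable $Y$ has absolute value at most
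$8(\E|Y|^3)^{m/3}$. Hence
\[
  |\partial_v^m\phi(z)|\le24\,Q^{m/3}\qquad(m=1,2,3).
\]
The first three derivatives of $\psi$ are bounded in absolute value by $\psi$
itself. Writing $F_i(z)=\Phi(z)\mu_i(z)$, the chain rule gives
\begin{equation}\label{eq:third}
  |\partial_v^3\Phi(z)|=O\Bigl((D/\theta)^3\sum_iF_i(z)|v_i|^3\Bigr).
\end{equation}

When $z$ moves to $z+v$, the value $\phi$ changes by at most
$3D\|v\|_\infty/\theta$, and hence so does $\ln\Phi$. The value $\ln\mu_i$
changes by at most $2D\|v\|_\infty/\theta$. Thus, with
$\omega(v)=\exp(5D\|v\|_\infty/\theta)$,
\begin{equation}\label{eq:lip}
  F_i(z)/\omega(v)\le F_i(z+v)\le\omega(v)F_i(z).
\end{equation}

\smallskip
\noindent{\bf Moments}.
Write $W=W^1+\dots+W^k$, where the $W^j$ are centered Gaussian vectors,
independent of each other and of the summands of $Z$, and $W^j$ has the same
covariance matrix as $Z^j$. Let $\sigma_{ij}^2$ be the variance of $Z^j_i$. Then
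$\sigma_{ij}\le B$ and $\sum_j\sigma_{ij}^2\le\sigma^2$. We show that
$V\in\{Z^j,W^j\}$ satisfies
\begin{equation}\label{eq:moments}
  \E[1/\omega(V)]\ge\exp(-1)\qquad\mbox{and}\qquad
  \E[\omega(V)|V_i|^3]=O(B\sigma_{ij}^2).
\end{equation}
Since $c\ge90$ and $\sigma\ge B$, we have $\theta\ge10DrB$, and so
$\omega(v)^2\le\exp(\|v\|_\infty/(rB))$. For $V=Z^j$, both bounds follow from
$\|V\|_\infty\le B$. For $V=W^j$, we have
\[
  \E[\exp(\|V\|_\infty/B)]\le2s\exp(1/2)\le\exp(2r),
\]
and Jensen's inequality gives $\E[\omega(V)^2]\le\exp(2)$. The first bound in
Eq.~\eqref{eq:moments} follows by Jensen's inequality again. The second follows
from the Cauchy--Schwarz inequality and $\E[V_i^6]=15\sigma_{ij}^6$.

\smallskip
\noindent{\bf Interpolation}.
For $\lambda\in[0,1]$, let $X^j$ be $W^j$ with probability $\lambda$ and $Z^j$
otherwise, independently for each $j$. Put $X=\sum_jX^j$, $X^{-j}=X-X^j$ and
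$h(\lambda)=\E[\Phi(X)]$. Then $h$ is a polynomial, and
\[
  h'(\lambda)=\sum_{j=1}^k\E\bigl[\Phi(X^{-j}+W^j)-\Phi(X^{-j}+Z^j)\bigr].
\]
We expand both terms around $X^{-j}$, which is independent of $W^j$ and $Z^j$.
The terms of order at most two cancel in expectation. By
Eqs.~\eqref{eq:third}--\eqref{eq:moments}, the remainders give
\[
  |h'(\lambda)|
  =O\Bigl((D/\theta)^3B\sum_{i,j}\sigma_{ij}^2\,\E[F_i(X^{-j})]\Bigr).
\]
Equations~\eqref{eq:lip} and~\eqref{eq:moments} also give
\[
  \E[F_i(X)]\ge\E[F_i(X^{-j})]\cdot\E[1/\omega(X^j)]
  \ge\exp(-1)\,\E[F_i(X^{-j})].
\]
Since $\sum_j\sigma_{ij}^2\le\sigma^2$ and $\sum_iF_i\le2\Phi$, we conclude that
\[
  |h'(\lambda)|=O\bigl(D^3B\sigma^2/\theta^3\bigr)\cdot h(\lambda)
  =O(c^{-3})\cdot h(\lambda).
\]
If $c$ is a sufficiently large constant, then $|h'|\le h$ on $[0,1]$. Therefore
$\E[\Phi(Z)]=h(0)\le\exp(1)\,h(1)\le3\,\E[\Phi(W)]$. \qed

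\subsection{Proof of Claim~\ref{clm:R}}

Form $q^3$ disjoint groups of $\lfloor k/q^3\rfloor$ blocks each. Let $R$ contain
one block from each group, chosen uniformly and independently. Fix $I$ and $i$
satisfying Eq.~\eqref{eq:small}, and let $Y=\sum_{j\in R}\pi_{I,i,j}$. By
Eq.~\eqref{eq:integer}, $\E[Y]\le1$. The variable $Y$ is a sum of independent
terms in $[0,1]$, and $2^u\le1+u$ on this interval. Hence $\E[2^Y]\le\exp(1)<3$,
and
\[
  \Pr[Y>q^2]\le3\cdot2^{-q^2}.
\]
There are at most $2^{tq+t}$ pairs $(I,i)$ with $|I|\le q$. Since $q\ge t^3$, we
have $3\cdot2^{tq+t-q^2}<1$, and some choice of $R$ works for all of them. \qed

\subsection{Proof of Claim~\ref{clm:y}}

Fix $I$ with $|I|\le q$ and a block $j$. For an $I$-pair, let
\[
  \beta(\y)=\E\bigl[(-1)^{\x^j_0\cdot\y^j+\x^j_1\cdot\y^j}\bigr].
\]
The two parities differ with probability $(1-\beta(\y))/2$, so we need
$\beta(\y)\le1/2$. Given their common class, $\x^j_0$ and $\x^j_1$ are
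independent and identically distributed. Hence $\beta(\y)$ is an average of
squares, and $\beta(\y)\ge0$.

Averaging over $\y$ gives $\E_{\y}[\beta(\y)]=\Pr[\x^j_0=\x^j_1]$. This
probability is the number of $I$-equivalence classes divided by the number of
assignments to the block. It is therefore at most
$(B+1)^q2^{-q^2}\le2^{tq-q^2}$. By Markov's inequality, $\beta(\y)>1/2$ holds
with probability at most $2^{1+tq-q^2}$. There are at most $2^{tq}$ sets $I$ and
at most $2^t$ blocks. Thus $\y$ fails to be generic with probability at most
$2^{1+t+2tq-q^2}\le2^{-t}$. \qed

\end{document}
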